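# The Decaying Missing-Not-at-Random Framework: Unequal Sparsity Can Replace Ignorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decaying missing-at-random framework for semi-supervised causal inference assumes that treatment and labeling are ignorable given the covariates. We show that this assumption can be dropped when the propensity score model is sufficiently sparser than the outcome model. Selection may then depend on the potential outcome, and no instrument or shadow variable has to be named. Suppose there are $n$ usable labels and $d$ features, the propensity model is approximately $s$-sparse, and the outcome signal is spread over about $k$ features. We construct an estimator with error of order $n^{-1/2}(1+s\sqrt{\log d/k})$, which is asymptotically normal when $s^2\log d\ll k\ll n/\log d$. It tolerates misspecified working models. For Gaussian data, the selection probability may be an arbitrary unknown function, with bounded ratios, of the outcome and a few unknown covariates. The rate is minimax, and both ends of the sparsity window are necessary.

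**Keywords:** causal inference, semi-supervised learning, nonignorable missingness, high dimensions, minimax rate.

## 1. Introduction

In semi-supervised (SS) studies, covariates $X$ and a treatment $T$ are recorded for $N$ units, while an outcome is obtained for only a few, indicated by $R=1$. Zhang, Chakrabortty and Bradic (2023), henceforth ZCB, study treatment effects when the labeling probability depends on $(T,X)$ and tends to zero. Their bias-reduced SS (BRSS) estimator combines a calibrated propensity score (PS) with a weighted linear outcome regression (OR). It is asymptotically normal if one of the two models is correct, and it allows their sparsity levels to be very unequal.

These guarantees assume unconfounded treatment and outcomes missing at random (MAR). Both can be doubtful: a medical record may be reviewed because of its outcome. We ask whether unequal sparsity, which ZCB accommodate, can make the two assumptions unnecessary.

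### 1.1. SS causal inference with outcome-dependent selection

As in ZCB, we estimate $\theta_1=\mathbb E\{Y(1)\}$, and we write $Y$ for $Y(1)$. It is observed when $\Gamma=TR$ equals one. We use $N$ i.i.d. copies of $(X,\Gamma,\Gamma Y)$, whose law may depend on $N$. We do **not** assume $\Gamma\perp Y\mid X$.

Let $\gamma=\mathbb P(\Gamma=1)$ and $n=N\gamma$. Let $P_L$ and $P_U$ be the laws of $(X,Y)$ given $\Gamma=1$ and $\Gamma=0$. We call the two groups labeled and unlabeled. Then
$$\theta_1=\gamma\,\mathbb E_LY+(1-\gamma)\vartheta,\qquad \vartheta:=\mathbb E_UY .$$

Let $S=\varphi(X)\in\mathbb R^d$ be a feature vector with first coordinate $1$. Put $Z=(S,Y)$ and $w_\eta=\exp(-\eta^\top Z)$. Define the PS and OR targets by
$$\eta^*=(\beta^*,\rho^*)=\arg\min_\eta\{\mathbb E_Lw_\eta+\eta^\top\mathbb E_UZ\},\qquad 
\alpha^*=\arg\min_a\mathbb E_L\{w^*(Y-a^\top S)^2\},\tag{1.1}$$
where $w^*=w_{\eta^*}$. Apart from an intercept shift, these are the losses of ZCB, following Tan (2020), with the outcome appended to the PS features. No model is assumed in (1.1). Its first-order condition is
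$$\mathbb E_L(w^*Z)=\mathbb E_UZ,\qquad\text{so that}\qquad\vartheta=\mathbb E_L(w^*Y).\tag{1.2}$$

**Assumption 1 (Basic assumptions).** We have $n\to\infty$ and $n\le d\le\exp(n^{1/4})$. For a constant $B$, we have $\gamma\le1-1/B$, and $\eta^*$ exists with $\|\eta^*\|_2\le B$. For every unit vector $u$, we have $\mathbb E_L(u^\top Z)^2\ge1/B$, and $\|u^\top Z\|_{\psi_2}\le B$ under both $P_L$ and $P_U$.

**Challenges and objectives.** The loss defining $\eta^*$ contains the unknown $\vartheta$, so it has no empirical version. The observable part of (1.2) has $d$ equations and $d+1$ unknowns. We want uniformly valid inference from these equations, without having to recover which covariates affect selection.

### 1.2. Our contributions

**Identification through unequal sparsity.** The solutions of the observable equations form a curve whose tangent at $\eta^*$ is $(-\alpha^*,1)$. A dense OR target therefore isolates a sparse PS target. Sparsity of $\beta^*$ covers three different modeling situations (Lemma 2.1).

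**Inference without ignorability.** We give a polynomial-time estimator, Wald intervals for $\theta_1$, and a test of ZCB's identifying assumptions (Theorem 4.1). For Gaussian data, no parametric form is needed for selection (Corollary 4.2).

**The exact sparsity window.** Theorem 4.3 gives matching lower bounds. Suppose $\beta^*$ is approximately $s$-sparse, and $\alpha^*$ has norm of order one and $s_\alpha\ge Cs$ nonzero entries of comparable size. The results are then as follows.

| Outcome sparsity | Minimax error for $\theta_1$ |
|---|---|
| $s_\alpha\lesssim s^2\log d$ and $s_\alpha\ll n/\log d$ | $s\sqrt{\log d/(ns_\alpha)}$ |
| $s^2\log d\ll s_\alpha\ll n/\log d$ | $n^{-1/2}$, with a normal limit |
| $Cn/\log d\le s_\alpha\le d^{1/3}$ | does not tend to zero |

**Organization.** Section 2 treats identification, Section 3 the estimator and Section 4 the theory. Section 5 compares with earlier work, and Section 6 concludes. All proofs are in the Supplement.

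**Notation.** Positive constants $c,C$ depend only on $B$ and fixed tuning constants. We write $\lambda=\sqrt{\log d/n}$ and $\mathrm{tail}_k(a)=\min_{\|v\|_0\le k}\|a-v\|_2$. The first coordinate vector is $e_1$. Expectations $\mathbb E_L$ and $\mathbb E_U$ hold fitted quantities fixed.

## 2. Preliminaries: identification

Write $G(\eta)=\mathbb E_L(w_\eta Z)-\mathbb E_UZ$. Let $g(\eta)$ denote its first $d$ coordinates, which are estimable.

**Lemma 2.1 (The PS target).** Let Assumption 1 hold. In (a) and (b), suppose that $dP_U/dP_L=\exp\{-f(X)-\rho Y\}$.

(a) If $f(X)=\beta^\top S$, then $\eta^*=(\beta,\rho)$.

(b) If $\mathbb E_U(Y\mid X)$ is linear in $S$ and $g(\beta,\rho)=0$, then $\eta^*=(\beta,\rho)$, whatever $f$ is.

(c) Let $J\ni1$ be an index set. If $\mathbb P(\Gamma=1\mid Z)$ is any function of $(S_J,Y)$, and $\mathbb E(Z\mid S_J,Y)$ is linear, then $\beta^*$ is supported on $J$.

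Ignorability is the case $\rho=0$. Under ZCB's assumptions with one correct model, therefore, $\rho^*=0$ and $(\beta^*,\alpha^*)$ are their targets.

Let $\Sigma=\mathbb E_L(w^*SS^\top)$. The Jacobian of $g$ at $\eta^*$ is $-\Sigma\,(I_d,\ \alpha^*)$, which gives the tangent mentioned above. To estimate the position along the curve, we need a direction that is correlated with $Y$ but nearly orthogonal to each individual feature. Define
$$\alpha_\nu=\arg\min_a\big[\tfrac12\mathbb E_L\{w^*(Y-a^\top S)^2\}+\nu\|a\|_1\big],\qquad h=\alpha^*-\alpha_{1/\sqrt k}.$$
Thus $h$ is the part of the OR target that a heavily penalized Lasso discards. Put
$$\kappa=\mathbb E_L(w^*Yh^\top S),\qquad \tau^2=\mathbb E_L\{w^*Y(Y-\alpha^{*\top}S)\},\qquad a^*=\alpha^*+(\tau^2/\kappa)h .$$

The influence functions for $\theta_1$ and $\rho^*$ will be
$$\psi=a^{*\top}S+\Gamma\Big(1+\frac{1-\gamma}{\gamma}w^*\Big)(Y-a^{*\top}S)-\theta_1,\qquad
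\psi^\rho=\Big(\frac{\Gamma w^*}{\gamma}-\frac{1-\Gamma}{1-\gamma}\Big)\frac{h^\top S}{\kappa}.$$
Both have mean zero by (1.2). The first has the usual doubly robust form, with $a^*$ in place of $\alpha^*$.

## 3. The tilted bias-reduced estimator

The inputs are integers $s,k,K$ and an interval $\mathcal I\subseteq[-B,B]$ containing $\rho^*$. Let $\mathcal G$ be an $n^{-1/2}$-net of $\mathcal I$ of size $O(\sqrt n)$. Split each of the two groups into five folds, as evenly as possible. Let $\mathbb P_j$ be the average over labeled fold $j$, and $\bar S^{(j)}$ the mean of $S$ over unlabeled fold $j$.

**Step 1 (PS candidates).** Fix a large constant $C_1$. For each $r\in\mathcal G$, minimize
$$\mathbb P_1\,w_{(b,r)}+b^\top\bar S^{(1)}+C_1\lambda\|b\|_1\qquad\text{over }\|b\|_2\le B .$$
Keep the $s$ largest entries in absolute value to get $\hat\beta_r$, and put $\hat\eta_r=(\hat\beta_r,r)$.

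**Step 2 (OR candidates).** For $r\in\mathcal G$ and $\nu\in\{0,k^{-1/2}\}$, let $\hat\alpha_{r,\nu}$ minimize
$$\tfrac12\mathbb P_2\{w_{\hat\eta_r}(Y-a^\top S)^2\}+\nu\|a\|_1\qquad\text{over }\|a\|_1\le\sqrt K .$$

**Step 3 (Selection).** Let $\|v\|_*=\max_u|u^\top v|$, where $u$ ranges over the $(2s+1)$-sparse unit vectors and the vectors $\hat\alpha_{r,0}/(1+\|\hat\alpha_{r,0}\|_2)$, $r\in\mathcal G$. Choose $\hat r\in\mathcal G$ to minimize $\|\mathbb P_3(w_{\hat\eta_r}S)-\bar S^{(3)}\|_*$. Set
$$\hat\eta=(\hat\beta,\hat r)=\hat\eta_{\hat r},\qquad \hat w=w_{\hat\eta},\qquad\hat\alpha=\hat\alpha_{\hat r,0},\qquad\hat h=\hat\alpha-\hat\alpha_{\hat r,1/\sqrt k}.$$

**Step 4 (Out-of-sample balance).** Let $M=(K\lambda^2)^{1/8}$, and index labeled fold 4 by $i=1,\dots,m$. Given a linear function $V$ of $Z$, start from $Q_0=0\in\mathbb R^d$ and set
$$q_i=\sinh(\lambda Q_{i-1}),\qquad x_i=\frac{Mq_i}{\|q_i\|_2},\qquad Q_i=Q_{i-1}+\mathrm{clip}\{\hat w_i(V_i-x_i^\top S_i)S_i\}.$$
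Here $\sinh$ acts coordinatewise, $x_i=0$ if $q_i=0$, and each coordinate is clipped at $\pm1/(2\lambda)$. Let $\bar x(V)=m^{-1}\sum_ix_i$, and put
$$\tilde\alpha=\hat\alpha+\bar x(Y-\hat\alpha^\top S),\qquad\tilde h=\hat h-\bar x(\hat h^\top S).$$
This step applies potential-based approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006).

**Step 5 (Evaluation).** Compute
$$\hat g=\mathbb P_5(\hat wS)-\bar S^{(5)},\qquad\hat\kappa=\mathbb P_5(\hat wY\tilde h^\top S),\qquad\hat\tau^2=\mathbb P_5\{\hat wY(Y-\tilde\alpha^\top S)\},$$
and then
$$\hat a=\tilde\alpha+(\hat\tau^2/\hat\kappa)\tilde h,\qquad\hat\vartheta=\mathbb P_5(\hat wY)-\hat a^\top\hat g,\qquad\hat\rho=\hat r+\tilde h^\top\hat g/\hat\kappa .$$

Average $\hat\vartheta$ and $\hat\rho$ over the five cyclic rotations of the folds. With $\hat\gamma=N^{-1}\sum_i\Gamma_i$, the *tilted BRSS estimator* is
$$\hat\theta_1=N^{-1}\sum_i\Gamma_iY_i+(1-\hat\gamma)\hat\vartheta .$$

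Let $\hat\sigma^2$ and $\hat\sigma_\rho^2$ be the averages over all $N$ units of the squared plug-in versions of $\psi$ and $\psi^\rho$. Each unit uses the rotation in which it belongs to the evaluation fold.

## 4. Theoretical results

### 4.1. Asymptotic properties of the tilted estimator

**Assumption 2 (Sparse PS target).** $\sum_j\min(1,|\beta^*_j|/\lambda)\le s$, where $s\ge1$.

This is the capped-$\ell_1$ sparsity of Zhang and Zhang (2014). It holds whenever $\|\beta^*\|_0\le s$.

**Assumption 3 (Dense but learnable OR target).** We have $\mathrm{tail}_k(\alpha^*)\ge1/B$ with $k\ge2s+1$, and $\|\alpha^*\|_1\le\sqrt K$.

**Assumption 4 (No distant sparse solution).** We have $\rho^*\in\mathcal I$, and at least one of the following holds.

(a) Under $P_L$, $Y-a^\top S$ is independent of $S$ for some $a$.

(b) For some $J\ni1$ with $|J|\le s$, $\mathbb P(\Gamma=1\mid Z)$ is a function of $(S_J,Y)$. Moreover, $\mathbb E(Z\mid S_{J'},Y)$ is linear for every $J'\supseteq J$ with $|J'|\le2s$.

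(c) The length of $\mathcal I$ is at most a sufficiently small constant $r_0(B)$.

Cases (a) and (b) allow $\mathcal I=[-B,B]$. Case (c) adds no distributional assumption and still allows departures from ignorability of constant size.

**Theorem 4.1 (Tilted BRSS).** Let Assumptions 1–4 hold with $K=o(n/\log d)$. Then
$$\hat\theta_1-\theta_1=\frac1N\sum_{i=1}^N\psi_i+O_p\Big(s\sqrt{\frac{\log d}{nk}}\Big)+o_p(n^{-1/2}),\qquad \mathbb E\psi^2\le C/\gamma .$$
The same holds for $\hat\rho-\rho^*$ with $\psi^\rho$. If also $s^2\log d=o(k)$, then both influence functions have variance of order $1/\gamma$, and
$$\sqrt N(\hat\theta_1-\theta_1)/\hat\sigma\xrightarrow{d}\mathcal N(0,1),\qquad \sqrt N(\hat\rho-\rho^*)/\hat\sigma_\rho\xrightarrow{d}\mathcal N(0,1).$$

The theorem holds along every sequence of laws satisfying its assumptions, so the conclusions are uniform. It requires no lower bound on the nonzero entries of $\beta^*$.

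**Corollary 4.2 (Arbitrary selection rules).** Let $S=(1,X)$, and suppose the following for a constant $B_0$.

- $(X,Y)$ is Gaussian, with mean of norm at most $B_0$ and covariance eigenvalues in $[1/B_0,B_0]$.
- $\mathbb P(\Gamma=1\mid X,Y)=\gamma F(X_J,Y)$ with $\gamma\le1/(2B_0)$. The set $J$, of size less than $s$, and the measurable function $F$, with values in $[1/B_0,B_0]$, are both unknown.
- The population slope $\alpha^0$ of $Y$ on $X$ satisfies $\mathrm{tail}_{2k}(\alpha^0)\ge1/B_0$ and $\|\alpha^0\|_1\le\sqrt{K_0}$.

If $s^2\log d=o(k)$ and $K_0=o(n/\log d)$, then all conclusions of Theorem 4.1 hold with $\mathcal I=[-B,B]$, where $B$ and $K/K_0$ are constants depending on $B_0$.

**Remark 1 (A test, and the treatment effect).** By Lemma 2.1, the Wald test of $\rho^*=0$ tests the hypothesis that selection is ignorable and one of ZCB's two models is correct. For the average treatment effect, apply the theorem to each arm. When both selection probabilities vanish, the two influence functions have diverging variances and bounded covariance, because the two indicators are never both one. The estimated variances can then be added.

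**Remark 2 (The price of dropping ignorability).** Let $X\sim\mathcal N(0,I)$ and $Y\mid X\sim\mathcal N(\alpha^\top X,\tau^2)$, with $\|\alpha\|_\infty\le k^{-1/2}$. Let $\Gamma$ be independent of $(X,Y)$, and let $\gamma\to0$. Then $h=\alpha^*$, and
$$\gamma\,\mathbb E\psi^2=\tau^2+\tau^4/\|\alpha\|_2^2+o(1).$$
The efficiency bound under MAR is $\tau^2$. The variance is thus divided by the fraction of $\mathrm{Var}(Y)$ explained by $X$.

This is the Cramér–Rao bound for $\vartheta$ even in the submodel with labeled law $X\sim\mathcal N(\rho\alpha,I)$, $Y\mid X\sim\mathcal N(\vartheta+\rho\tau^2+\alpha^\top X,\tau^2)$. There $\rho$ and $\vartheta+\rho\tau^2$ are orthogonal parameters, with informations $\|\alpha\|_2^2$ and $\tau^{-2}$.

### 4.2. Necessity of the sparsity conditions

Fix a sufficiently large $B$. Let $\mathcal P(s,k,K)$ consist of the laws with given $(N,\gamma,d)$ that satisfy Assumptions 1–3 and 4(a), with $\mathcal I=[-B,B]$. Call $r_N$ a *lower rate* on a class if, for some $c>0$,
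$$\liminf_N\ \inf_{\check\theta}\ \sup_P\ P(|\check\theta-\theta_1|\ge cr_N)\ge1/4,$$
where the infimum is over all estimators.

**Theorem 4.3 (Lower bounds).** Let $s\ge2$, $k\ge2s+1$ and $K\ge4k$.

(a) If $K=o(n/\log d)$, then $n^{-1/2}(1+s\sqrt{\log d/k})$ is a lower rate on $\mathcal P(s,k,K)$. By Theorem 4.1, it is the minimax rate.

(b) If $K=o(n/\log d)$, then $n^{-1/2}(1+s/\sqrt{k\log k})$ is a lower rate on the subclass with $\|\beta^*\|_0\le s$.

(c) If $C_2n/\log d\le K\le d^{1/3}$ for a large absolute constant $C_2$, then $1$ is a lower rate, even when selection depends on $Y$ alone.

All three bounds use correctly specified logistic selection models, and they hold however large $N$ is.

### 4.3. Theoretical properties of the nuisance estimators

**Theorem 4.4.** Let Assumptions 1–4 hold with $K=o(n/\log d)$. With probability tending to one:

(a) $\|\hat\eta-\eta^*\|_2\le C\sqrt s\lambda$ and $\|\hat\beta-\beta^*\|_1\le Cs\lambda$.

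(b) $\|\tilde\alpha-\alpha^*\|_2+\|\tilde h-h\|_2\le CM$, and
$$\|\mathbb E_L\{\hat w(Y-\tilde\alpha^\top S)S\}\|_\infty\le C\lambda,\qquad\|\mathbb E_L\{\hat w(\tilde h^\top S)S\}\|_\infty\le k^{-1/2}+C\lambda .$$

The rates in (a) are those that ZCB obtain for the BRSS propensity score under ignorability.

## 5. Comparative analysis

**Ignorable selection.** Tan (2020), Bradic, Wager and Zhu (2019), ZCB, and Liu, Wang and Wang (2023) give progressively weaker sparsity conditions for inference under ignorability. In the Gaussian family (D.1) below, the functional they estimate differs from $\theta_1$ by $(1-\gamma)\rho$, although both working models fit the observed data exactly. Our assumptions and theirs are not nested, since they do not need a dense OR.

**Shadow variables.** A shadow variable predicts the outcome but does not enter the selection model. Given one, Kott and Chang (2010) use calibration, Miao and Tchetgen Tchetgen (2016) obtain double robustness, and Zhao and Ma (2019) and Li, Miao and Tchetgen Tchetgen (2021) leave the mechanism unspecified. Lee, Morikawa and Kim (2026) combine probability and non-probability samples using an instrument set. Chen, Shao and Fang (2021) and arXiv:2509.12557 search for such variables by consistent selection. Here $d\ge n$, no covariate is known to be excluded, and the excluded set need not be recoverable.

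**Gaussian selection.** Lemma 2.1(c) rests on the invariance behind the Pearson–Lawley formulae (Lawley, 1943), where the selection variables are known. For a Gaussian outcome under an arbitrary selection rule with bounded ratios, and without covariates, Ma et al. (2024) show that only logarithmic rates are possible. Corollary 4.2 recovers the parametric rate from many weak predictors.

**Invalid instruments.** Identification by sparsity is known for linear instrumental variable models (Kang et al., 2016; see Kang et al., 2024, for a review). Bounding the dual norm of a moment combination to limit bias appears in Armstrong and Kolesár (2021). The square-root threshold has a counterpart in estimating a null distribution (Cai and Jin, 2010; Kotekal and Gao, 2024), and our proof of Theorem 4.3(b) uses their Fourier-matching idea.

## 6. Discussion

The two nuisance targets of BRSS are a point and a tangent direction of one curve. When their sparsities are sufficiently unequal, this relation determines how selection depends on the outcome.

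Sparsity of $\beta^*$ is then an identifying assumption and needs a substantive justification. It excludes a MAR mechanism whose coefficients contain a dense multiple of $\alpha^*$, and the data cannot rule that mechanism out.

Three matters remain open. Under exact sparsity, our bounds differ by a logarithmic factor. The estimator takes $(s,k,K)$ as inputs and does not adapt to them. We have also not studied its finite-sample behavior.

## References

Armstrong, T. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quant. Econ.* 12.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

Cai, T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

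Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge.

Chen, J., Shao, J. and Fang, F. (2021). Instrument search in pseudo-likelihood approach for nonignorable nonresponse. *Ann. Inst. Statist. Math.* 73.

*Instrument, variable and model selection with nonignorable nonresponse* (2025). arXiv:2509.12557.

Kang, H., Guo, Z., Liu, Z. and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.

Kang, H., Zhang, A., Cai, T. and Small, D. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA* 111.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Kott, P. and Chang, T. (2010). Using calibration weighting to adjust for nonignorable unit nonresponse. *JASA* 105.

Lawley, D. (1943). A note on Karl Pearson's selection formulae. *Proc. Roy. Soc. Edinburgh A* 62.

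Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2021). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Ma, T., Verchand, K., Berrett, T., Wang, T. and Samworth, R. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Miao, W. and Tchetgen Tchetgen, E. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* 103.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.* 48.

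Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). The decaying missing-at-random framework: model doubly robust causal inference with partially labeled data. arXiv:2305.12789.

Zhao, J. and Ma, Y. (2019). A versatile estimation procedure without estimating the nonignorable missingness mechanism. arXiv:1907.03682.

---

# Supplement

When analyzing the folds, we condition on $(\Gamma_i)$. With probability tending to one, labeled folds have size of order $n$ and unlabeled folds have size at least $cn$.

Put $\delta=\sqrt s\lambda$ and $\epsilon=(K\lambda^2)^{1/4}=M^2$. In Sections B and C, $\epsilon\to0$. Since $\mathrm{tail}_k(a)\le\|a\|_1/\sqrt k$, Assumption 3 gives $k\le B^2K$. Hence $\delta\le B\epsilon^2$ and $\lambda\le Ck^{-1/2}$ in those sections.

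Let $J_0=\{j:|\beta_j^*|>\lambda\}$. Assumption 2 gives
$$|J_0|\le s,\qquad\|\beta^*_{J_0^c}\|_1\le s\lambda,\qquad\|\beta^*_{J_0^c}\|_2\le\delta .$$

## A. Preliminary lemmas

Let $H_\eta=\mathbb E_L(w_\eta ZZ^\top)$. Throughout, $\eta$ and $\eta'$ range over a ball of constant radius.

**Lemma A.1.** The eigenvalues of $H_\eta$ lie in $[c,C]$. For fixed $p$,
$$\|w_\eta\|_{L^p(P_L)}\le C,\qquad\|w_\eta-w_{\eta'}\|_{L^p(P_L)}+\|H_\eta-H_{\eta'}\|_{\rm op}\le C\|\eta-\eta'\|_2 .$$
Moreover, $G(\eta)-G(\eta')=-\bar H(\eta-\eta')$, where $\bar H$ is the average of $H$ over the segment from $\eta'$ to $\eta$.

*Proof.* The upper bounds follow from sub-Gaussianity, Hölder's inequality and
$$|w_\eta-w_{\eta'}|\le(w_\eta+w_{\eta'})|(\eta-\eta')^\top Z|.$$
For a unit vector $u$, Cauchy–Schwarz gives $B^{-2}\le(u^\top H_\eta u)(u^\top H_{-\eta}u)$, which yields the lower bound. Finally, $\nabla G=-H$. ∎

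In particular, $\|G(\eta)\|_2\asymp\|\eta-\eta^*\|_2$, $\|\alpha^*\|_2\le C$ and $\tau^2\asymp1$.

**Lemma A.2.** We have $\|\alpha_\nu\|_1\le\sqrt K$, $\|h\|_2\le C$, $\|\Sigma h\|_\infty\le k^{-1/2}$ and $c\le\kappa\le C\|h\|_2$.

*Proof.* Up to a constant, the objective defining $\alpha_\nu$ is $\frac12(a-\alpha^*)^\top\Sigma(a-\alpha^*)+\nu\|a\|_1$. Comparison with $a=\alpha^*$ and $a=0$ gives the first two claims. The optimality condition is
$$\Sigma(\alpha^*-\alpha_\nu)\in\nu\,\partial\|\alpha_\nu\|_1,\tag{A.1}$$
which gives the third. For $\nu=k^{-1/2}$, it also gives
$$\kappa=h^\top\Sigma\alpha^*=h^\top\Sigma h+\nu\|\alpha_\nu\|_1 .$$
The last claim follows because $1/B\le\mathrm{tail}_k(\alpha^*)\le\|h\|_2+\nu\|\alpha_\nu\|_1$. ∎

**Lemma A.3.** Fix $\eta$ and at most $d^2$ pairs $(u,v)$ of vectors of bounded norm. Let $\phi(x)=e^{-x}-1+x$. The following hold with probability $1-O(n^{-2})$.

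(a) $|(\mathbb P_j-\mathbb E_L)\{w_\eta(u^\top Z)(v^\top Z)\}|\le C\lambda$ for all these pairs. Likewise, $|u^\top(\bar S^{(j)}-\mathbb E_US)|\le C\lambda$ for any $d^2$ fixed vectors of bounded norm.

(b) For all $u\in\mathbb R^d$,
$$\mathbb P_j\{w_\eta(u^\top S)^2\}\ge c\|u\|_2^2-C\lambda^2\|u\|_1^2 .$$
The same lower bound holds for $\mathbb P_j\{w_\eta\phi(u^\top S)\}$ whenever $\|u\|_2\le2B$.

*Proof.* (a) Restrict each summand to the event that $w_\eta\le n^{1/8}$ and $|(u^\top Z)(v^\top Z)|\le C\log d$. With probability $1-O(n^{-2})$ this changes no summand. By Cauchy–Schwarz, it changes each mean by $O(1/n)$. Bernstein's inequality and a union bound give deviations at most $C(\lambda+n^{-7/8}\log^2d)$, which is at most $C\lambda$ because $\log d\le n^{1/4}$. The unlabeled bound is the sub-Gaussian tail bound.

(b) We use the small-ball method (Mendelson, 2015). By Paley–Zygmund, there are $c_1,p>0$ with $P_L(|u^\top S|\ge2c_1)\ge2p$ for all unit $u$. Choose $c_2>0$ with $P_L(w_\eta<c_2)\le p$. Let $\chi(x)=\min\{1,(|x|/c_1-1)_+\}$. Then $f_u=\mathbf 1\{w_\eta\ge c_2\}\chi(u^\top S)$ has mean at least $p$.

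Consider unit vectors with $\|u\|_1\le c_3/\lambda$. By symmetrization and contraction, the expected supremum of $|(\mathbb P_j-\mathbb E_L)f_u|$ over them is at most $Cc_3$, which is at most $p/4$ for small $c_3$. By bounded differences, $\mathbb P_jf_u\ge p/2$ for all of them, with probability $1-e^{-cn}$.

Thus, whenever $\|u\|_1\le c_3\|u\|_2/\lambda$, a fraction $p/2$ of the fold has $w_\eta\ge c_2$ and $|u^\top S|\ge c_1\|u\|_2$. Both bounds follow, using $\phi(x)\ge c\min(x^2,|x|)$. For all other $u$, the claimed lower bound is negative once $C$ is large. ∎

## B. Proof of the properties of the nuisance estimators

### B.1. Identification

*Proof of Lemma 2.1.* By strict convexity, $\eta^*$ is the only zero of $G$. In (a), $w_{(\beta,\rho)}=dP_U/dP_L$, so $G(\beta,\rho)=0$.

In (b), write $\mathbb E_U(Y\mid X)=a^\top S$. Then
$$\mathbb E_L\{w_{(\beta,\rho)}(Y-a^\top S)\}=\mathbb E_U\{e^{f(X)-\beta^\top S}(Y-a^\top S)\}=0=\mathbb E_U(Y-a^\top S).$$
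Together with $g(\beta,\rho)=0$, this gives $G(\beta,\rho)=0$.

In (c), let $Z_A=(S_J,Y)$ and $\mathbb E(Z\mid Z_A)=\Pi Z_A$. Since $\Gamma\perp Z\mid Z_A$, the same identity holds under $P_L$ and $P_U$. The PS loss is strictly convex and has a minimizer, so it is coercive. It therefore has a minimizer $\eta$ among vectors supported on $A$. At that point, $G(\eta)=\Pi G_A(\eta)=0$. ∎

**Lemma B.1.** Let $\eta=(b,r)$ with $\|b\|_0\le s$, $\|b\|_2\le B$ and $r\in\mathcal I$. Define
$$D(\eta)=\max_{\|u\|_0\le2s+1,\ \|u\|_2=1}|u^\top g(\eta)|+|\alpha^{*\top}g(\eta)| .$$
Then $\|\eta-\eta^*\|_2\le C\{D(\eta)+\delta\}$.

*Proof.* Suppose $u=v+t\alpha^*$ with $\|v\|_0\le2s+1$. Assumption 3 gives $\|u\|_2\ge|t|/B$. Therefore
$$\|v\|_2+|t|\le C\|u\|_2,\qquad|u^\top g(\eta)|\le C\|u\|_2D(\eta).\tag{B.1}$$

*Cases (a) and (c) of Assumption 4.* Let $t=r-\rho^*$, $W=Y-\alpha^{*\top}S$ and $\Lambda=\log\mathbb E_L(w^*e^{-tW})$. Since $\mathbb E_Lw^*=1$ and $\mathbb E_L(w^*W)=0$, we have $0\le\Lambda\le Ct^2$. Put
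$$\eta_t=\eta^*+t(-\alpha^*,1)+\Lambda e_1,\qquad\text{so that}\qquad w_{\eta_t}=w^*e^{-tW-\Lambda}.$$
The first $d$ coordinates of $H_{\eta^*}(-\alpha^*,1)$ vanish, so Lemma A.1 gives $\|g(\eta_t)\|_2\le Ct^2$. In case (c), this is at most $Cr_0|t|$.

In case (a), $w^*$ is a function of $S$ times a function of $Y-a^\top S$. These two variables therefore remain independent under the probability $w^*dP_L$, and $W$ is the centered version of the second. Hence $g(\eta_t)=0$.

Now take $v=b-\beta^*_{J_0}-\Lambda e_1$ and $u=v+t\alpha^*$. Then $\eta-\eta_t=(u-\beta^*_{J_0^c},0)$. By Lemma A.1,
$$-u^\top g(\eta)\ge c\|u\|_2^2-C\delta\|u\|_2-\|u\|_2\|g(\eta_t)\|_2 .$$
By (B.1), $\|g(\eta_t)\|_2\le c\|u\|_2/2$ in both cases, provided $r_0$ is small. Using (B.1) again gives $\|u\|_2\le C\{D(\eta)+\delta\}$. Finally,
$$\|\eta-\eta^*\|_2\le\|v\|_2+\Lambda+\delta+|t|\le C\|u\|_2+\delta .$$

*Case (b).* Let $A$ index $S_J$, the support of $b$, and $Y$. By Lemma 2.1(c), both $w_\eta$ and $w^*$ are functions of $Z_A$. Write $H=H_{\eta^*}$ and $\mathbb E_L(Z\mid Z_A)=\Pi Z_A$. Then
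$$G(\eta)=\mathbb E_L\{(w_\eta-w^*)Z\}=\Pi G_A(\eta),\qquad H_{\cdot A}=\Pi H_{AA}.$$
So $G(\eta)=H\zeta$, where $\zeta=(v,t)$ is supported on $A$ and $\zeta_A=H_{AA}^{-1}G_A(\eta)$. Its first $d$ coordinates read $g(\eta)=\Sigma u$ with $u=v+t\alpha^*$. By (B.1), $\|\zeta\|_2\le C\|u\|_2\le CD(\eta)$. Lemma A.1 gives $\|\eta-\eta^*\|_2\le C\|\zeta\|_2$. ∎

### B.2. Proof of Theorem 4.4(a)

At each step we apply Lemma A.3 conditionally on earlier folds, with a union bound over $\mathcal G$.

*Step 1.* Take $r_1\in\mathcal G$ with $|r_1-\rho^*|\le n^{-1/2}$, and let $\eta_1=(\beta^*,r_1)$. For large $C_1$, Lemmas A.1 and A.3(a) give
$$\|\mathbb P_1(w_{\eta_1}S)-\bar S^{(1)}\|_\infty\le C_1\lambda/2 .$$
Let $\beta^*+u$ be the minimizer at $r_1$ before thresholding. Comparing its objective with that of $\beta^*$ yields
$$\mathbb P_1\{w_{\eta_1}\phi(u^\top S)\}+\tfrac12C_1\lambda\|u\|_1\le2C_1\lambda(\|u_{J_0}\|_1+\|\beta^*_{J_0^c}\|_1)\le2C_1\delta(\|u\|_2+\delta).$$
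In particular, $\lambda\|u\|_1\le4\delta(\|u\|_2+\delta)$. Lemma A.3(b) and $\delta\to0$ now give $\|u\|_2\le C\delta$. Thresholding moves $\beta^*+u$ by at most its distance from $\beta^*_{J_0}$. Thus
$$\|\hat\eta_{r_1}-\eta^*\|_2\le C\delta.\tag{B.2}$$

*Step 2.* For any $r$ and $\nu$, let $u=\hat\alpha_{r,\nu}-\alpha_\nu$, so that $\|u\|_1\le2\sqrt K$. Since $\alpha_\nu$ is feasible, comparison of objectives and (A.1) give
$$\tfrac12\mathbb P_2\{w_{\hat\eta_r}(u^\top S)^2\}\le u^\top\big[\mathbb P_2\{w_{\hat\eta_r}(Y-\alpha_\nu^\top S)S\}-\mathbb E_L\{w^*(Y-\alpha_\nu^\top S)S\}\big].$$
The right side is at most $C\lambda\|u\|_1+C\|\hat\eta_r-\eta^*\|_2\|u\|_2$. By Lemma A.3(b),
$$\|\hat\alpha_{r,\nu}-\alpha_\nu\|_2\le C(\epsilon+\|\hat\eta_r-\eta^*\|_2).\tag{B.3}$$

*Step 3.* By Lemma A.3(a), the criterion is within $C\delta$ of $\|g(\hat\eta_r)\|_*$ for every $r$. Since $\|\cdot\|_*\le\|\cdot\|_2$, (B.2) gives $\|g(\hat\eta)\|_*\le C\delta$. By (B.3) at $r_1$,
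$$|\alpha^{*\top}g(\hat\eta)|\le|\hat\alpha_{r_1,0}^\top g(\hat\eta)|+C\epsilon\|g(\hat\eta)\|_2\le C\delta+C\epsilon\|\hat\eta-\eta^*\|_2 .$$
Lemma B.1 and $\epsilon\to0$ give $\|\hat\eta-\eta^*\|_2\le C\delta$. Since $\hat\beta-\beta^*_{J_0}$ is $2s$-sparse, $\|\hat\beta-\beta^*\|_1\le Cs\lambda$ follows. ∎

### B.3. Proof of Theorem 4.4(b)

By part (a) and (B.3), $\|\hat\alpha-\alpha^*\|_2+\|\hat h-h\|_2\le C\epsilon$. Since $\|\bar x\|_2\le M$, the Euclidean bounds follow.

Condition on folds 1–3. Let $(V,\nu)$ be either $(Y-\hat\alpha^\top S,0)$ or $(\hat h^\top S,k^{-1/2})$, and put
$$v(x)=\mathbb E_L\{\hat w(V-x^\top S)S\}.$$
The vector $v(0)$ is within Euclidean distance $C\epsilon$ of $0$ or $\Sigma h$, respectively. In each case that vector has sup-norm at most $\nu$. Since $\epsilon=o(M)$, Lemma A.1 gives, for large $n$,
$$q_i^\top v(x_i)\le\nu\|q_i\|_1+(C\epsilon-cM)\|q_i\|_2\le\nu\|q_i\|_1.\tag{B.4}$$

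Let $\xi_i=Q_i-Q_{i-1}$, and let $\mathbb E_{i-1}$ condition on the first $i-1$ units of the fold. Each unclipped coordinate has conditional second moment at most $C$, and $|y-\mathrm{clip}(y)|\le2\lambda y^2$. Hence
$$\|\mathbb E_{i-1}\xi_i-v(x_i)\|_\infty\le C\lambda.\tag{B.5}$$

Let $\Psi_i=\sum_j\cosh(\lambda Q_{ij})$, so that $\|q_i\|_1\le\Psi_{i-1}$. For $|y|\le1$, the inequality $e^y\le1+y+y^2$ implies
$$\cosh(z+y)\le\cosh z+y\sinh z+y^2\cosh z .$$
With (B.4) and (B.5), this yields $\mathbb E_{i-1}\Psi_i\le(1+\lambda\nu+C\lambda^2)\Psi_{i-1}$. By Markov's inequality, $\Psi_m\le d^2\exp\{m(\lambda\nu+C\lambda^2)\}$ with probability at least $1-1/d$. On that event,
$$\|Q_m\|_\infty/m\le\nu+C\lambda .$$

Let $\mathcal M_j=\sum_i(\xi_{ij}-\mathbb E_{i-1}\xi_{ij})$. Its increments are bounded by $1/\lambda$, so the same exponential inequality gives $\mathbb Ee^{\pm\lambda\mathcal M_j}\le e^{Cm\lambda^2}$. A union bound gives $\max_j|\mathcal M_j|\le Cm\lambda$ with probability at least $1-1/d$.

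Since $v$ is affine, $v(\bar x)=m^{-1}\sum_iv(x_i)$. The last two bounds and (B.5) give $\|v(\bar x)\|_\infty\le\nu+C\lambda$. ∎

## C. Proof of the properties of the tilted estimator

### C.1. Proof of Theorem 4.1

*Bias.* Fix a rotation, condition on folds 1–4, and work on the event of Theorem 4.4. Let $\bar\kappa$ and $\bar\tau^2$ be the conditional means of $\hat\kappa$ and $\hat\tau^2$. They are within $CM$ of $\kappa$ and $\tau^2$. By Lemma A.2, $\bar a=\tilde\alpha+(\bar\tau^2/\bar\kappa)\tilde h$ is within $CM$ of $a^*$.

Put $b_n=s\lambda/\sqrt k$, and note that $\delta^2\le Cb_n$. Lemma A.1 gives
$$\|G(\hat\eta)+H_{\hat\eta}(\hat\eta-\eta^*)\|_2\le C\delta^2.\tag{C.1}$$
The last coordinate of $H_{\hat\eta}(-\bar a,1)$ is zero, by the definition of $\bar a$. The last coordinate of $H_{\hat\eta}(\tilde h,0)$ is $\bar\kappa$. By Theorem 4.4(b), all other coordinates of both vectors are $O(k^{-1/2})$. Since $\|\hat\beta-\beta^*\|_1\le Cs\lambda$, (C.1) yields
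$$\mathbb E_L(\hat wY)-\bar a^\top g(\hat\eta)-\vartheta=O(b_n),\qquad\tilde h^\top g(\hat\eta)=-\bar\kappa(\hat r-\rho^*)+O(b_n).\tag{C.2}$$

*Expansion.* Both $\hat\kappa-\bar\kappa$ and $\hat\tau^2-\bar\tau^2$ are $O_p(n^{-1/2})$, while $\tilde h^\top\hat g=o_p(1)$. So replacing $(\hat a,\hat\kappa)$ by $(\bar a,\bar\kappa)$ changes the estimators by $o_p(n^{-1/2})$.

In the centered fold averages, replacing $(\hat w,\bar a,\tilde h,\bar\kappa)$ by $(w^*,a^*,h,\kappa)$ costs $O_p(M/\sqrt n)$, by Chebyshev's inequality. With $\Phi=w^*(Y-a^{*\top}S)$, (C.2) therefore gives, up to $O_p(b_n)+o_p(n^{-1/2})$,
$$\hat\vartheta-\vartheta=(\mathbb P_5-\mathbb E_L)\Phi+a^{*\top}(\bar S^{(5)}-\mathbb E_US),$$
$$\hat\rho-\rho^*=\kappa^{-1}h^\top\{(\mathbb P_5-\mathbb E_L)(w^*S)-(\bar S^{(5)}-\mathbb E_US)\}.$$

Average over the rotations, and use
$$\hat\theta_1-\theta_1=N^{-1}\sum_i\{\Gamma_iY_i+(1-\Gamma_i)\vartheta-\theta_1\}+(1-\hat\gamma)(\hat\vartheta-\vartheta).$$
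In the normalizations of centered sums, we may replace $\hat\gamma$ by $\gamma$ at cost $o_p(n^{-1/2})$. The result is the average of $\psi+(1-\Gamma/\gamma)\mathbb E_L\Phi$.

Now $\mathbb E_L\Phi=-(\tau^2/\kappa)(\Sigma h)_1=O(k^{-1/2})$. The extra term thus contributes $O_p((nk)^{-1/2})=O_p(b_n)$. The same argument applies to $\hat\rho$, because $h^\top\mathbb E_US=(\Sigma h)_1$.

*Normality.* Lemma A.1 gives $\mathbb E\psi^2\le C/\gamma$ and $\mathbb E\psi^4\le C/\gamma^3$, and likewise for $\psi^\rho$. If $s^2\log d=o(k)$, then $b_n=o(n^{-1/2})$ and $k\to\infty$.

We have $\mathbb E_L(\Phi Y)=0$ by the definition of $a^*$, and $\mathbb E_L\Phi^2\ge c$ by Lemma A.1 at $2\eta^*$. Therefore
$$\mathbb E\psi^2\ge\gamma\,\mathbb E_L\Big(Y-\theta_1+\frac{1-\gamma}\gamma\Phi\Big)^2\ge\frac{(1-\gamma)^2}{\gamma}\mathbb E_L\Phi^2-Ck^{-1/2}\ge\frac c\gamma .$$
Similarly, $\mathbb E(\psi^\rho)^2\ge c\|h\|_2^2/(\gamma\kappa^2)\ge c/\gamma$. The Lyapunov ratios are $O(1/n)$, so both averages are asymptotically normal.

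*Variance estimation.* The fourth-moment bound gives $N^{-1}\sum_i\psi_i^2/\mathbb E\psi^2\to1$ in probability. The plug-in scores $\hat\psi_i$ depend on their evaluation fold only through unit $i$ and the scalars $\hat\kappa,\hat\tau^2,\hat\theta_1,\hat\gamma/\gamma$, all of which are consistent. Lemma A.1, Theorem 4.4 and conditional Markov inequalities give
$$\gamma N^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(1).$$
Hence $\hat\sigma^2/\mathbb E\psi^2\to1$ in probability. The same proof applies to $\hat\sigma_\rho^2$. ∎

### C.2. Proof of Corollary 4.2

Here constants depend on $B_0$. The densities of $P_L$ and $P_U$ with respect to the Gaussian population law lie in $[c,C]$. This gives the moment conditions of Assumption 1.

Since $ce^{-x}+x\ge|x|-C$, the PS loss is at least $\mathbb E_U|\eta^\top Z|-C\ge c\|\eta\|_2-C$. It equals one at zero, so $\eta^*$ exists and is bounded. Assumption 4(b) holds by Gaussianity, and Lemma 2.1(c) gives Assumption 2.

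Let $Z_A=(1,X_J,Y)$, and write $Z_{A^c}=\Pi Z_A+\xi$, where $\xi$ is centered and independent of $Z_A$. The density of $w^*dP_L$ with respect to the population law depends only on $Z_A$. So this representation holds under both laws, with the same law of $\xi$.

By block inversion, the rows of $H_{\eta^*}^{-1}$ and $\{\mathbb E(ZZ^\top)\}^{-1}$ indexed by $A^c$ coincide: in the order $(A,A^c)$, both equal $\mathrm{Cov}(\xi)^{-1}(-\Pi,I)$. The last column of $H_{\eta^*}^{-1}$ is $(-\alpha^*,1)/\tau^2$. Therefore
$$\alpha^*_{A^c}=\frac{\tau^2}{\mathrm{Var}(Y\mid X)}\,\alpha^0_{A^c},$$
and the ratio is of order one. It follows that $\mathrm{tail}_k(\alpha^*)\ge c\,\mathrm{tail}_{2k}(\alpha^0)\ge c$. Since $s\le k\le CK_0$, we also have $\|\alpha^*\|_1\le C(\sqrt{K_0}+\sqrt s)\le C\sqrt{K_0}$. This is Assumption 3. ∎

## D. Proof of Theorem 4.3

Take $T\equiv1$ and $S=(1,X)$. Let $m=2k$, and let $a$ have its first $m$ entries equal to $m^{-1/2}$ and the rest zero. Consider
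$$\begin{aligned}P_U:&\quad X\sim\mathcal N(0,I),&&Y\mid X\sim\mathcal N(\vartheta+a^\top X,1),\\ P_L:&\quad X\sim\mathcal N(b+\rho a,I),&&Y\mid X\sim\mathcal N(\vartheta+\rho+a^\top X,1).\end{aligned}\tag{D.1}$$
Then $\log(dP_L/dP_U)=\mathrm{const}+b^\top X+\rho Y$. So $\eta^*=(\mathrm{const},b,\rho)$ and $\alpha^*=(\vartheta,a)$. Assumptions 1, 3 and 4(a) hold whenever $\|b\|_2,|\rho|,|\vartheta|\le1$.

**Part (a).** Take $b=0$, $\rho=0$ and $\vartheta\in\{0,c/\sqrt n\}$. The Kullback–Leibler divergence between the observed samples is $c^2/2$. Le Cam's two-point bound gives the lower rate $n^{-1/2}$.

Next, compare $(b,\rho,\vartheta)=(0,0,0)$ with $(-\rho a,\rho,-\rho)$, where $\rho=(s-1)\lambda/\sqrt m$. Both satisfy Assumption 2, and they give the same observed law. Their values of $\theta_1$ differ by $(1-\gamma)\rho$. This gives the lower rate $s\lambda/\sqrt k$.

**Part (b).** By the first comparison in (a), we may assume that $s/\sqrt{k\log k}$ exceeds a large constant. Then $m$ is large as well.

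Fix a real, even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. For a small constant $c_1$, put
$$\omega=\sqrt{8\log m},\qquad\chi_\omega(x)=\omega\chi(\omega x),\qquad t=\frac{c_1s}{m\omega}.$$
Let $\mu$ be the signed measure with density $\chi_\omega(x-t)-\chi_\omega(x)$. Writing this difference as an integral of $\chi_\omega'$ gives $\int(1+x^2)\,d|\mu|\le Ct\omega$. The positive and negative parts $\mu_\pm$ have a common mass $p\le Ct\omega$.

With $\mathsf D_x$ the point mass at $x$, define
$$\pi_0=\frac{\mathsf D_0+\mu_+}{1+p},\qquad\pi_1=\frac{\mathsf D_t+\mu_-}{1+p}.$$
These have bounded second moments. They have equal means, because $\int x\,d\mu=t$.

Let $\varphi_0$ be the standard normal density, and let $f=\varphi_0-\varphi_0*\chi_\omega$. Then
$$(1+p)(\pi_1-\pi_0)*\varphi_0=f(\cdot-t)-f .$$
The Fourier transform $\hat f$ vanishes on $[-\omega,\omega]$. By Cauchy–Schwarz and Plancherel,
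$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-\omega^2/4}=Cm^{-2}.$$
So the $m$-fold products of $\pi_0*\varphi_0$ and $\pi_1*\varphi_0$ are within $C/m$ in total variation.

Let $n'=\lceil2n\rceil$. Under hypothesis $j\in\{0,1\}$, draw $x_1,\dots,x_m$ independently from $\pi_j$. In (D.1), set
$$\rho=\rho_j=jt\sqrt{m/n'},\qquad\vartheta=-\rho_j,\qquad b_l=(x_l-jt)/\sqrt{n'}\quad(l\le m),$$
with the other entries of $b$ equal to zero. Then $\mathbb E\|b\|_0\le Cc_1s$ and $\mathbb E\|b\|_2^2\le Cs/n$. For small $c_1$, Markov's inequality shows that each prior gives the subclass probability at least $0.99$.

There are at most $n'$ labeled units with probability tending to one, so we may supply exactly $n'$. The unlabeled covariate law and the labeled law of $Y\mid X$ do not depend on $(j,x)$. The first $m$ coordinates of $\sqrt{n'}\bar X$, where $\bar X$ is the labeled mean, are sufficient and have law $\mathcal N(x,I_m)$. The two mixtures are therefore within $C/m+o(1)$ in total variation.

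Finally,
$$\theta_1=\gamma(mn')^{-1/2}\sum_lx_l-(1-\gamma)\rho_j .$$
The first term has the same mean under both priors and variance $O(1/n)$. Also, $\rho_1\asymp s/\sqrt{nk\log k}$ is a large multiple of $n^{-1/2}$. By Chebyshev's inequality, the priors put $\theta_1$ in two intervals at distance $(1-\gamma)\rho_1/2$, each with probability at least $0.99$. Le Cam's bound for two mixtures completes the proof.

**Part (c).** Now let $a$ have $K$ entries equal to $1/(2\sqrt K)$, on a uniformly random support. For $\vartheta\in\{0,1\}$, let $Y\sim\mathcal N(0,1)$ under $P_L$ and $Y\sim\mathcal N(\vartheta,1)$ under $P_U$. Under both, let
$$X\mid Y\sim\mathcal N\big(a(Y-\vartheta),\,I-aa^\top\big).$$
Selection is logistic in $Y$ alone, and $\alpha^*=(\vartheta,a)$. These laws belong to $\mathcal P(s,k,K)$, and $\theta_1=(1-\gamma)\vartheta$. The unlabeled covariates are always $\mathcal N(0,I)$.

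Fix $\vartheta$, and let $\ell_a$ be the density of $P_L$ with respect to the standard Gaussian law $P_0$ of $(X,Y)$. It depends only on $(2a^\top X,Y)$ and has conditional mean one given $Y$. Its second moment is bounded by an absolute constant, because this pair has bounded mean and covariance eigenvalues $1/2$ and $3/2$ under $P_L$.

Expanding in Hermite polynomials of $2a^\top X$ gives
$$\mathbb E_{P_0}(\ell_a\ell_{a'})=1+\sum_{j\ge1}c_j(4a^\top a')^j\le1+C\,O/K,$$
where $c_j\ge0$, $\sum_jc_j\le C$, and $O$ is the overlap of the two supports.

The overlap is hypergeometric, so its moment generating function is at most that of the corresponding binomial. With $n'$ labeled units, the $\chi^2$-divergence of the mixture from $P_0^{\otimes n'}$ therefore satisfies
$$1+\chi^2\le\mathbb Ee^{Cn'O/K}\le\exp\Big(\frac{K^2e^{Cn'/K}}{d-1}\Big).$$
For large $C_2$ we have $e^{Cn'/K}\le d^{1/4}$, and $K^2\le d^{2/3}$. Hence $\chi^2\to0$ for both values of $\vartheta$. The two mixtures are asymptotically indistinguishable, while their values of $\theta_1$ differ by $1-\gamma\ge1/B$. ∎
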